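# Quantum hedging with loss oracles that expire

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Hedge algorithm reads each loss vector once and then discards it. Its quantum version gains a factor of about $\sqrt N$ for $N$ strategies, but it keeps returning to the oracles of all earlier rounds. We ask what remains of this speedup if each oracle expires after $W$ rounds, while the learner may keep any quantum state. Let the learner make $N/S$ queries in each of $T$ rounds. For $W=1$, we show that the optimal regret is $\min\{T,\sqrt T+S\}$ up to logarithmic factors, compared with $\min\{T,\sqrt{ST}\}$ classically. The speedup in $N$ thus disappears, and a quadratic speedup in $T$, which requires quantum memory, takes its place. For longer lifetimes we find a range of parameters in which the optimal regret is $(1+o(1))\,T\sqrt{\ln S/W}$. The main lower-bound tool is an inequality for read-once unitary computations under erasures on all time scales.

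## I. Introduction

Multiplicative weight updates have been a steady source of quantum speedups in learning and optimization. Examples include the learning of Ising models [1] and the solution of zero-sum games [2, 3]. These algorithms do not store the full weight vector. They recompute weights in superposition from the history of losses, and amplitude amplification then saves a square root in the dimension.

Access to the history is automatic when the losses are rows of a fixed payoff matrix. In an online problem it is an assumption. Rebentrost, Hamoudi, Ray, Wang, Yang and Santha [1] model the arrival of data by one oracle per round, and in round $t$ their algorithms query all $t-1$ earlier oracles. The classical Hedge algorithm [4] needs no such access. An oracle may be a memory that is overwritten by the next day's data, and copying it would take order $N$ queries. It is therefore natural to ask how long a loss oracle has to live.

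Consider a game of $T$ rounds in which a learner bets on one of $N$ strategies and then makes $q$ queries to the losses. Each oracle remains available for $W$ rounds. We call $S=N/q$ the *speedup*, since Hedge reads $N$ losses per round. The regret is the total loss of the learner minus that of the best fixed strategy. For $W=T$, Ref. [1] obtains regret $O(\sqrt{T\log N})$ with $q=\tilde O(T\sqrt N)$. The sampler of Bouland et al. [3] lowers this to an amortized $\tilde O(T^{1/4}\sqrt N)$ if past rounds can be addressed in superposition. For $W=1$, the classical problem is prediction with limited advice, whose optimal regret is $\tilde\Theta(\min\{T,\sqrt{ST}\})$ [5].

In this work, we give matching upper and lower bounds on the optimal quantum regret $\mathcal R$. For $W=1$ and $30\le q\le N$ we show
$$\mathcal R=\tilde\Theta\big(\min\{T,\ \sqrt T+S\}\big).$$
Hence any regret below a small constant times $T$ requires $\tilde\Omega(N)$ queries in total, as it does classically. On the other hand, for $N\ge\sqrt T$, regret $\tilde O(\sqrt T)$ costs $\tilde\Theta(N\sqrt T)$ queries in total, instead of $\tilde\Theta(NT)$. For long games, thirty queries per round give the full-information bound $\sqrt{T\ln N/2}$ up to lower-order terms (Theorem 2). None of this improvement is possible if the learner carries only classical information between rounds (Theorem 6).

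For general $W$, suppose that $q$ suffices to run the algorithm of Ref. [1] on $W$ rounds. We show that $\mathcal R=\tilde\Theta(\sqrt T+\min\{S,T/\sqrt W\})$. Once $S$ exceeds a fixed power of $T$, we obtain
$$\mathcal R=\Theta\Big(\min\Big\{T,\ \sqrt{T\log N}+T\sqrt{\log S/W}\Big\}\Big),$$
and in part of this range we find the leading constant as well (Corollary 1). Here the regret of Hedge is compatible with a speedup $N^{\Theta(W/T)}$ and with no larger one. In other words, the exponent of the speedup is proportional to the fraction of the game for which an oracle lives.

The closest earlier lower bounds concern random oracles that are redrawn after every query. Regev and Schiff [6] ruled out a Grover speedup in that model, and Buchholz, Kübler and Schölkopf [7] extended their result to best-arm identification. The latter also consider oracles that can be reused indefinitely, as in Ref. [1], and name reuse as the obstacle to extending their proof. Our lower bounds allow reuse and arbitrary quantum memory. Other quantum online algorithms rely on different access, such as slowly drifting unitary encodings of reward distributions [8] or evaluation of a loss function at arbitrary points [9]. A recent improvement in precision for games [10] keeps the payoff oracle throughout. We know of no earlier bounds in terms of the lifetime of an oracle.

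Regarding notation, $[N]=\{1,\dots,N\}$, and $\|u\|_{\max}$ is the largest absolute entry of $u$. A tilde hides polylogarithmic factors in $N$, $T$ and the inverse failure probability. We assume $N,T\ge2$, $1\le W\le T$ and $1\le q\le N$ throughout.

## II. Classical Hedge algorithm

The loss vectors are $l^{(1)},\dots,l^{(T)}\in[0,1]^N$, with partial sums $L^{(t)}=\sum_{s\le t}l^{(s)}$. The learner chooses its bet $j^{(t)}\in[N]$ before it has any access to $l^{(t)}$. Its regret is $\sum_t l^{(t)}_{j^{(t)}}-\min_jL_j^{(T)}$. For a learning rate $\eta>0$, define
$$p_j(v)=\frac{e^{-\eta v_j}}{\sum_ie^{-\eta v_i}}.$$
Hedge with initial weights $p(u)$ draws $j^{(t)}$ from $p(u+L^{(t-1)})$.

**Fact 1** (Regret bound [4, 11]). *For every $u\in\mathbb R^N$ and every loss sequence,*
$$\sum_{t=1}^Tp(u+L^{(t-1)})\cdot l^{(t)}-\min_jL_j^{(T)}\le\frac{\ln N}{\eta}+\frac{\eta T}8+2\|u\|_{\max}.$$

This follows from the usual bound $\eta^{-1}\ln(1/p_j(u))+\eta T/8$ against strategy $j$. For $\eta=\sqrt{8\ln N/T}$, the first two terms add up to $\sqrt{T\ln N/2}$.

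**Fact 2** (Full-information lower bound [11, 12]). *If all losses are independent fair bits, every learner has expected regret $\Omega(\min\{T,\sqrt{T\log N}\})$.*

Fact 2 uses only the independence of $j^{(t)}$ and $l^{(t)}$, so it covers quantum learners.

## III. Quantum Hedge algorithms with expiring oracles

We give three algorithms. The first two use each oracle only in its own round. The third exploits a longer lifetime.

### A. Quantum data input model

**Data Input 1** (Loss oracles with lifetime $W$). *Each loss has a fixed finite number of bits, and $U_{l^{(t)}}|j\rangle|c\rangle=|j\rangle|c\oplus l_j^{(t)}\rangle$. After its bet in round $t$, the learner makes at most $q$ queries to the oracles $U_{l^{(s)}}$ with $t-W<s\le t$.*

Only queries are counted, and the learner may keep any quantum state between rounds. Our algorithms choose $s$ classically, while our lower bounds also allow superpositions over the available $s$. Unless stated otherwise, the losses are fixed before the game. We write $\mathcal R$ for the infimum, over learners, of the worst-case expected regret.

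Our basic register is a *pointer*, with state space $L^2(\mathbb R^N)$, position $v$ and momentum $\omega$. The operator $e^{-il\cdot\omega}$ displaces its position by $l$. The Gaussian pointer state of width $\sigma$ is
$$\chi_\sigma(v)=(2\pi\sigma^2)^{-N/4}e^{-\sum_jv_j^2/(4\sigma^2)}.$$
Its position coordinates have variance $\sigma^2$, and its momentum coordinates have variance $1/(4\sigma^2)$. Continuous registers are only a convenience. There are finitely many inputs, so with measurements deferred, all states that occur lie in a finite-dimensional space.

A wide pointer has small momentum, and this makes it cheap to displace. The same mechanism underlies gradient estimation [13] and multivariate mean estimation [14]. Small contributions of successive queries or samples are also accumulated coherently in Refs. [15, 16].

**Lemma 1** (Displacement). *Let $m,d\ge1$ be integers, and let $\omega$ be the total momentum of one or several pointers. There is a unitary on the pointers and fresh ancillas that makes $6md$ queries to $U_l$ and has the following property. Its component that returns all ancillas to zero is multiplication by a function $\Phi(\omega)$, where $|\Phi|\le1$ and*
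$$|\Phi(\omega)-e^{-il\cdot\omega}|\le2m\,|l\cdot\omega/m|^{d+1}\qquad\text{whenever }\|\omega\|_1\le m/2.$$

The proof is in Appendix A. We call a run with exact displacements *ideal*. Define
$$\xi=\sum_{t=1}^T\Big(\mathbb E\,\big|\Phi(\omega)-e^{-il^{(t)}\cdot\omega}\big|^2\Big)^{1/2},\tag{1}$$
where in the $t$-th term $\omega$ has the momentum distribution of the ideal run just before the $t$-th displacement.

The bets of the actual and the ideal run are within total variation distance $2\xi$. To see this, defer all measurements and replace the exact displacements by $\Phi$, starting with the last round. Since $|\Phi|\le1$, the branch of the actual run in which all these ancillas return to zero is within distance $\xi$ of the ideal final state. Every event therefore has actual probability at least its ideal probability minus $2\xi$.

### B. Hedge with a superposition of initial weights

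The first algorithm stores the cumulative losses in a single pointer, which it never measures sharply. Drawing a bet disturbs the pointer only slightly, in the spirit of the gentle measurements of Ref. [17].

> **Algorithm 1. Hedge with one pointer**
>
> **Input:** learning rate $\eta$, integers $m,d$.
>
> 1. Prepare a pointer in the state $\chi_{1/\eta}$.
> 2. For $t=1$ to $T$:
>    - Measure with Kraus operators $\sqrt{p_j(v)}$, $j\in[N]$, and bet on the outcome.
>    - Displace the pointer by $l^{(t)}$ via Lemma 1.

**Theorem 1.** *Let $\eta\in(0,1]$ and $\delta\in(0,1)$. For suitable $m$ and $d$, Algorithm 1 uses lifetime $W=1$ and*
$$q=O\big((1+\eta N+\eta\sqrt{NT})\log^2(NT/\delta)\big)$$
*queries per round. Its regret is $O(\eta T+\eta^{-1}\log(N/\delta))$ with probability at least $1-\delta$. This holds even if $l^{(t)}$ depends on the bets of earlier rounds.*

*Proof.* We may take $l^{(t)}$ to be a deterministic function of the earlier bets.

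*Correctness of the ideal run.* After the bets $J=(j^{(1)},\dots,j^{(t)})$, the unnormalized pointer state is a translate of
$$\Psi_J(u)=\chi_{1/\eta}(u)\prod_{s\le t}\sqrt{p_{j^{(s)}}(u+L^{(s-1)})}.$$
The probability of $J$ is $\|\Psi_J\|^2$. The bets are thus distributed exactly as those of Hedge with initial weights $p(u)$, where the $u_j$ are independent Gaussians of variance $\eta^{-2}$. With probability $1-\delta/3$ we have $\|u\|_{\max}\le\eta^{-1}\sqrt{2\ln(6N/\delta)}$. By the Azuma–Hoeffding inequality, with probability $1-\delta/3$ the sampling adds at most $\sqrt{T\ln(3/\delta)/2}$ to the loss. Fact 1 gives the stated regret.

*Momentum.* Put $\alpha=\sqrt{N/(N+T)}\le1$, and let $\lambda\in\mathbb R^N$ satisfy $\eta\|\lambda\|_{\max}\le\alpha$. For real $v$,
$$\operatorname{Re}\sum_je^{-\eta(v_j+i\lambda_j)}\ge\cos\alpha\sum_je^{-\eta v_j}.$$
Hence each $\sqrt{p_j}$ extends to a bounded analytic function on this tube, and
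$$\sum_j|p_j(v+i\lambda)|\le1/\cos\alpha\le e^{\alpha^2}.$$
The Gaussian factor allows us to shift the contour in the Fourier integral. By Plancherel's theorem,
$$\mathbb E\,e^{-2\lambda\cdot\omega}=\sum_J\int|\Psi_J(u+i\lambda)|^2\,du\le e^{\alpha^2t}\,e^{\eta^2\|\lambda\|_2^2/2}\le e^{N}.$$
Here we summed over the last bet first, then over the one before it, and so on. We also used that translations do not change the momentum distribution. Summing over $\lambda\in\{\pm\alpha/\eta\}^N$ gives $\mathbb E\,e^{2\alpha\|\omega\|_1/\eta}\le e^{2N}$, and therefore
$$\Pr[\|\omega\|_1>m/2]\le e^{2N-\alpha m/\eta}.$$

*Queries.* Choose
$$m=\big\lceil\eta\sqrt{N(N+T)}\,(2+\ln(24T/\delta))\big\rceil,\qquad d=\lceil\log_2(12mT/\delta)\rceil.$$
Since $N\ge2$, the last probability is at most $(\delta/24T)^2$. Each term of Eq. (1) is then at most $2\cdot\delta/(24T)+m2^{-d}\le\delta/(6T)$. Thus $2\xi\le\delta/3$, and $q=6md$ is as claimed. ∎

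For $N\ge T$, the regime emphasized in Ref. [1], tuning $\eta$ gives regret $\tilde O(\sqrt T+S)$ with high probability against adaptive losses.

### C. A constant number of queries per round

The term $\eta\sqrt{NT}$ in Theorem 1 comes from the momentum that the measurements impart. We remove it by replacing pointers on a dyadic schedule. This is the tree aggregation used in differential privacy [18]. As in the work of Agarwal and Singh [19], we pad the noise so that its distribution is the same in every round.

> **Algorithm 2. Hedge with a tree of pointers**
>
> **Input:** integer $m$, width $\sigma$. Set $k=\lceil\log_2T\rceil$ and $\eta=\sqrt{8\ln N/T}$.
>
> 1. Prepare pointers $0,\dots,k-1$, each in the state $\chi_{\sigma/\sqrt k}$.
> 2. For $t=1$ to $T$:
>    - Split $[t-1]$ into dyadic intervals according to the binary expansion of $t-1$. Let $v$ be the sum of their records.
>    - Add to $v$ independent centered Gaussian vectors of covariance $(\sigma^2/k)I$, until there are $k$ summands.
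>    - Bet on a sample from $p(v)$.
>    - Displace all pointers together by $l^{(t)}$, via Lemma 1 with $d=5$.
>    - For each $r<k$ such that $2^r$ divides $t$, measure the position of pointer $r$. Store it as the record of $(t-2^r,t]$, and prepare that pointer afresh.

**Theorem 2.** *Let $q\ge30$ and $n=S\log_2^2T$. For suitable $m$ and $\sigma$, Algorithm 2 uses lifetime $W=1$ and has expected regret at most*
$$\sqrt{\tfrac12T\ln N}+O\Big(\big(n+n^{3/7}T^{2/7}\big)\sqrt{\log N}\Big)=O\big((\sqrt T+n)\sqrt{\log N}\big).$$

*Proof.* Take $m=\lfloor q/30\rfloor$, so that at most $q$ queries are made per round. Put $n'=k^2N/m=O(n)$ and $\sigma=2n'+n'^{3/7}T^{2/7}$.

*Correctness of the ideal run.* The record of an interval is the sum of its loss vectors plus independent Gaussian noise of covariance $(\sigma^2/k)I$. In every round, $v$ is therefore distributed as $u+L^{(t-1)}$ with $u\sim\mathcal N(0,\sigma^2I)$. The losses are fixed, so the expected total loss depends only on these marginals. It equals the expected loss of Hedge with a single such $u$. By Fact 1, the expected regret is at most $\sqrt{T\ln N/2}+2\sigma\sqrt{2\ln(2N)}$.

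*Error.* In the ideal run, the pointers in use are always displaced Gaussian states. Their total momentum has independent centered Gaussian coordinates of standard deviation $\tau=k/(2\sigma)$. Put $\kappa=\sqrt N\tau/m$. The variable $l^{(t)}\cdot\omega/m$ is Gaussian with standard deviation at most $\kappa$, so its twelfth moment is $O(\kappa^{12})$. Moreover, $\mathbb E\|\omega\|_1\le N\tau\le m/4$, and the $\ell_1$-norm is $\sqrt N$-Lipschitz. Gaussian concentration gives
$$\Pr[\|\omega\|_1>m/2]\le e^{-1/(32\kappa^2)}=O(\kappa^{12}).$$
By Lemma 1, $\xi=O(Tm\kappa^6)$. Since $\kappa^2=n'/(4m\sigma^2)$, the additional expected regret is at most
$$2\xi T=O(T^2n'^3/\sigma^6)=O(\sigma).$$
The second form of the bound follows from $n^{3/7}T^{2/7}\le n+\sqrt T$. ∎

### D. Longer lifetimes

We use the following subroutine, which combines minimum finding with amplitude amplification.

**Fact 3** (Quantum sampling [1, proof of Theorem 4]). *Given oracles for at most $W$ loss vectors on $g$ strategies, with sum $L$, one can sample from $p(L)$ within total variation distance $\delta\le1/2$ using $O(W\sqrt g\log(1/\delta))$ queries.*

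Restarting every $W$ rounds would give regret of order $T\sqrt{\log N/W}$. We can replace $\log N$ by about $\log S$ if we restart only within small groups of strategies.

> **Algorithm 3. Hedge over restarted groups**
>
> **Input:** group size $g$.
>
> 1. Split the strategies into $\lceil N/g\rceil$ groups of size at most $g$. Split the rounds into $\lceil T/W\rceil$ epochs of length at most $W$.
> 2. For $t=1$ to $T$:
>    - Let each group recommend a strategy, sampled via Fact 3 from the earlier losses of the current epoch, with $\eta=\sqrt{8\ln g/W}$ and $\delta=1/T$. These queries are made at the end of round $t-1$.
>    - Choose a group by classical Hedge and bet on its recommendation.
>    - Query the losses of all recommendations and update the classical weights.

**Theorem 3.** *There is a constant $C$ such that, if $q\ge CW\sqrt N\ln T$, then Algorithm 3 with a suitable $g$ has expected regret at most*
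$$\lceil T/W\rceil\sqrt{W(\ln S+O(\log T))}+\sqrt{\tfrac12T\ln N}+1.$$

*Proof.* For $g\le N$, the number of queries per round is $O(NW\log T/\sqrt g)$, and all of them go to available oracles. Take $g=\lceil(CSW\ln T)^2\rceil$. The hypothesis gives $g\le N$, and for large $C$ the number of queries is at most $q$.

The recommendations do not depend on the choices of classical Hedge. By Fact 1, its expected regret against the recommendations of any group is at most $\sqrt{T\ln N/2}$. The group containing the best strategy has expected regret at most $\sqrt{W\ln g/2}$ per epoch, and sampling errors add at most $\delta T=1$. Finally, $\frac12\ln g=\ln S+O(\log T)$. ∎

## IV. Lower bounds

In Sections IV A and IV B we defer all measurements and keep the bets in output registers. If two final states are at distance $\delta$, their bets are within total variation distance $\delta$. All hard instances have losses in $\{0,1\}$ and are drawn before the game.

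We use a form of the weighted adversary method [20]. An input is a tuple $h=(h_1,\dots,h_N)$ of *rows* from a finite set, and $h[j\to y]$ denotes $h$ with row $j$ replaced by $y$. Suppose that mutually orthogonal projectors $\Pi_1,\dots,\Pi_N$ commute with the query operator. Suppose also that its action on the range of $\Pi_j$ depends only on $h_j$, and that its action on the remaining subspace does not depend on $h$. Write $\psi_h^\tau$ for the state before query $\tau$ and $\psi_h$ for the final state.

**Lemma 2** (Replacing one row). *Assume $\sum_{\tau,j}\|\Pi_j\psi_h^\tau\|^2\le\Lambda$ for all $h$. Let the rows be independent with law $\mu$. Let $\nu$ be a measure of total mass at most one with $\nu\le K\mu$. Then*
$$\frac1N\sum_j\mathbb E_h\sum_y\nu(y)\,\|\psi_h-\psi_{h[j\to y]}\|^2\le\frac{4\sqrt K\Lambda}{N}.$$

The proof is in Appendix B.

### A. Large speedups

We hide one good strategy whose advantage is inconspicuous within every window of $W$ rounds.

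**Theorem 4.** *Let $\epsilon\in(0,1]$ satisfy*
$$\frac{\epsilon\sqrt W}2\Big(1+\frac{\epsilon^2}3\Big)\le\sqrt{\ln S}-3\sqrt{\ln(2T)}.\tag{2}$$
*Then $\mathcal R\ge\frac{\epsilon T}{2}\big(1-\frac1N-\frac1{T^2}\big)$.*

*Proof.* In the *null* instance, all losses are independent fair bits. In the *planted* instance, the losses of a uniformly random strategy $j$ are redrawn independently with mean $(1-\epsilon)/2$.

*One window.* First redraw the losses of $j$ only on an interval of $w\le W$ rounds, and stop the game at the end of that interval. Write $x_s=1-2l_j^{(s)}$. The likelihood ratio of the redrawn losses to fair bits is $\prod_s(1+\epsilon x_s)$. The inequality $\ln(1+z)\le z-z^2/2+z^3/3$ gives
$$\ln(1+\epsilon x_s)\le(\epsilon+\epsilon^3/3)x_s-\epsilon^2/2.$$
Let $\delta=(2T)^{-6}$. By Hoeffding's inequality, $\sum_sx_s\le\epsilon w+\sqrt{12W\ln(2T)}$ except with probability $\delta$. On this event the likelihood ratio is at most $K$, where
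$$\ln K=W\Big(\frac{\epsilon^2}2+\frac{\epsilon^4}3\Big)+\frac43\epsilon\sqrt{12W\ln(2T)}.$$
Moving the last term of Eq. (2) to the left and squaring gives $\frac12\ln K\le\ln S-9\ln(2T)$.

Fix all losses before the interval. Apply Lemma 2 with $\Pi_i$ the projector onto queries to strategy $i$, with $\Lambda=qT$, and with $\nu$ the law of the redrawn losses restricted to the above event. The mean squared distance from the null state is at most
$$4\sqrt K\,T/S+4\delta\le8\delta.\tag{3}$$

*The whole game.* We use a hybrid argument [21]. In hybrid $t$, strategy $j$ has its null losses before round $t$ and its planted losses from round $t$ on. Hybrids $t$ and $t+1$ differ only in the oracle of round $t$. After round $t'=\min\{T,t+W-1\}$ they apply the same unitaries, so their final distance equals their distance at the end of round $t'$.

Up to round $t'$, each of these two hybrids contains at most $W$ redrawn losses. By Eq. (3), each is then within mean distance $\sqrt{8\delta}$ of the null state. Summing over $t$, the planted and null final states have mean distance at most $2T\sqrt{8\delta}\le T^{-2}$.

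In the null instance, each bet equals $j$ with probability $1/N$. In the planted instance, it does so with probability at most $1/N+T^{-2}$. Every other bet loses $\epsilon/2$ in expectation relative to $j$. ∎

### B. Moderate speedups

The hybrid argument loses powers of $T$, so it cannot match Theorems 1 and 2. Those algorithms show that small effects of different rounds can add up coherently. We control this accumulation by adding noise on every time scale.

Let $B=2^k$ and $\rho\in(0,1)$. *Erase* each dyadic subinterval of $[B]$ independently with probability $\rho$, including the singletons and $[B]$ itself. Let $\nu_1$ be the law of the string $y\in\{0,1\}^B$ with $y_b=1$ exactly when no erased interval contains $b$. Let $\nu_0$ be the law obtained by further multiplying each bit by an independent fair bit.

The two laws are easy to distinguish statistically. Nevertheless, a read-once computation that barely responds to $\nu_0$ cannot respond much to $\nu_1$.

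**Lemma 3** (Erasure inequality). *Let $V_b(0),V_b(1)$, $b\in[B]$, be unitaries, let $\psi$ be a unit vector, and put $\psi_y=V_B(y_B)\cdots V_1(y_1)\psi$. For $a\in\{0,1\}$ let $D_a=\mathbb E_{y\sim\nu_a}\|\psi_y-\psi_{\vec0}\|^2$. Then*
$$D_1\le8D_0/\rho^2.$$

Without erasures, the ratio can be of order $B$. Let a one rotate a qubit by $\pi/(2B)$, and let a zero copy that qubit into a fresh ancilla, as in interaction-free measurement [22]. Then $D_1=2$ and $D_0=O(1/B)$.

The proof charges progress to lost coherence, an idea of Refs. [6, 7]. Multiscale noise of a different kind appears in the classical lower bound of Ref. [23].

*Proof.* Let $Z_b=V_b(0)\cdots V_1(0)$ and $A_b=Z_b^\dagger V_b(1)Z_{b-1}$. Then $Z_B^\dagger\psi_y=A_B^{y_B}\cdots A_1^{y_1}\psi$. We may therefore assume $V_b(0)=1$ and $V_b(1)=A_b$.

*Averaged operators.* For a dyadic interval $I$, average the ordered product of the $A_b^{y_b}$, $b\in I$, over the erasures of intervals contained in $I$. Call the result $P_I$. Call it $M_I$ if the fair bits are included too. These contractions satisfy
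$$P_I=\rho+(1-\rho)\hat P_I,\qquad M_I=\rho+(1-\rho)\hat M_I.$$
For $I=\{b\}$ we have $\hat P_I=A_b$ and $\hat M_I=(1+A_b)/2$. Otherwise $\hat P_I=P_2P_1$ and $\hat M_I=M_2M_1$, where the subscripts $1$ and $2$ denote the earlier and the later half of $I$. Define
$$\hat H_I=\hat P_I-2\hat M_I+1,\qquad H_I=P_I-2M_I+1=(1-\rho)\hat H_I.$$
For a singleton, $\hat H_I=0$. For a larger interval, expanding the right-hand side verifies that
$$\hat H_I=P_2H_1+H_2M_1+(P_2-1)(M_1-1).\tag{4}$$

*Lost norm.* For a contraction $X$, put $\Delta_X(v)=\|v\|^2-\|Xv\|^2\ge0$. Then
$$\Delta_{X_2X_1}(v)=\Delta_{X_1}(v)+\Delta_{X_2}(X_1v).\tag{5}$$
If $X=\rho+(1-\rho)\hat X$, the variance identity for a mixture of two vectors gives
$$\Delta_X(v)=(1-\rho)\Delta_{\hat X}(v)+\frac{\rho}{1-\rho}\|(X-1)v\|^2.\tag{6}$$

*Induction.* We claim that for all vectors $u,v$,
$$\rho\,|\langle u,\hat H_Iv\rangle|\le\sqrt{\Delta_{\hat P_I^\dagger}(u)\,\Delta_{\hat M_I}(v)}.\tag{7}$$
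This is trivial for singletons. For a larger interval, put $u'=P_2^\dagger u$ and $v'=M_1v$. By Eq. (4) and the induction hypothesis, the left-hand side is at most
$$(1-\rho)\sqrt{\Delta_{\hat P_1^\dagger}(u')\Delta_{\hat M_1}(v)}+(1-\rho)\sqrt{\Delta_{\hat P_2^\dagger}(u)\Delta_{\hat M_2}(v')}+\rho\,\|(P_2^\dagger-1)u\|\,\|(M_1-1)v\|.$$
By the Cauchy–Schwarz inequality and Eq. (6), this sum is at most
$$\sqrt{\big(\Delta_{P_1^\dagger}(u')+\Delta_{P_2^\dagger}(u)\big)\big(\Delta_{M_1}(v)+\Delta_{M_2}(v')\big)}.$$
By Eq. (5), this equals the right-hand side of Eq. (7).

*Conclusion.* Take $I=[B]$ and $u=v=\psi$, and drop the subscript. Multiplying Eq. (7) by $1-\rho$ and using Eq. (6) gives
$$\rho\,|\langle\psi,H\psi\rangle|\le\sqrt{\Delta_{P^\dagger}(\psi)\Delta_M(\psi)}.$$
We have $D_1=2-2\operatorname{Re}\langle\psi,P\psi\rangle\ge\Delta_{P^\dagger}(\psi)$, because the difference is $\|P^\dagger\psi-\psi\|^2$. Likewise, $D_0=2-2\operatorname{Re}\langle\psi,M\psi\rangle\ge\Delta_M(\psi)$. Since $\operatorname{Re}\langle\psi,H\psi\rangle=D_0-D_1/2$, we obtain
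$$D_1\le2D_0+\frac2\rho\sqrt{D_0D_1}\le2D_0+\frac{D_1}2+\frac{2D_0}{\rho^2}.$$
Rearranging proves the lemma. ∎

**Theorem 5.** *For all $N,T,q$ and $W$,*
$$\mathcal R=\Omega\left(\min\left\{\frac{S}{\log^2T},\ \frac{T}{\sqrt{1+(W-1)\ln N}}\right\}\right).$$

*Proof.* If $N<20$ or $T<2W$, the minimum is $O(\sqrt T)$ and Fact 2 suffices. Otherwise, let $\epsilon T$ be $c$ times the minimum, for a sufficiently small constant $c\le1/2$.

*Instance.* Let $B=2^k$ be the largest power of two not exceeding $T/(2W)$. Split the first $2WB$ rounds into $B$ phases of $2W$ rounds. The first $W$ rounds of each phase are *active*, and all other rounds of the game have zero losses. There are $BW\ge T/4$ active rounds, and the oracle of each expires within its own phase.

The losses depend on a hidden matrix $h\in\{0,1\}^{N\times B}$. For each strategy $i$ and each active round $t$ of phase $b$, draw an independent seed $r_{i,t}\in\{0,1,*\}$ with probabilities $\frac{1-\epsilon}2,\frac{1-\epsilon}2,\epsilon$. The loss is $1-h_{i,b}$ if the seed is $*$, and equals the seed otherwise. Its mean is
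$$\tfrac{1+\epsilon}2-\epsilon h_{i,b}.\tag{8}$$

Take $\rho=1/(10(k+1))$. In the null instance, the rows of $h$ are independent with law $\mu=\frac12\delta_{\vec0}+\frac12\nu_0$. The planted instance uses $h'=h[j\to y]$, where $j$ is uniform and $y\sim\nu_1$. Each bit of $y$ is one with probability $(1-\rho)^{k+1}\ge9/10$.

*Planting barely changes the state.* Keep the seeds in superposition in a register that the learner cannot touch, and let $\psi_h$ be the joint final state. Let $\Pi_i$ project onto queries to a pair $(i,t)$ with $r_{i,t}=*$. Only these queries depend on $h$, and we charge only for their weight, as in Las Vegas query complexity [24].

Given $h$ and all the losses, any particular seed equals $*$ with probability at most $2\epsilon/(1+\epsilon)$. The learner's state depends on the seeds only through the losses. Hence $\sum_i\|\Pi_i\psi_h^\tau\|^2\le2\epsilon$ for every query. Lemma 2 with $\Lambda=2\epsilon qT$, $\nu=\delta_{\vec0}$ and $K=2$ gives
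$$\mathbb E\,\|\psi_h-\psi_{h[j\to\vec0]}\|^2\le12\epsilon T/S.\tag{9}$$

Now fix $j$ and the other rows. Phase $b$ applies a unitary that depends on row $j$ only through its $b$-th bit, so Lemma 3 applies. The left-hand side of Eq. (9) is $\frac12\mathbb E D_0$. Therefore
$$\mathbb E\,\|\psi_{h'}-\psi_{h[j\to\vec0]}\|^2=\mathbb ED_1\le\frac{192\,\epsilon T}{\rho^2S}.$$
Since $1/\rho=O(\log T)$, both bounds are $O(c)$. For small $c$ we conclude that $\mathbb E\|\psi_{h'}-\psi_h\|\le1/20$.

*The null instance cannot be exploited.* Write $h_{i,b}=e_{i,b}f_{i,b}$, where $f$ consists of the fair bits, and $e$ records the erasures and the rows set to zero. Consider an active round $t$ of phase $b$, and condition on $e$ and all earlier losses. The bet is then independent of $f$.

Let $X_i$ be the number of zeros minus the number of ones among the earlier losses of strategy $i$ in this phase. If $e_{i,b}=0$, then $h_{i,b}=0$. Otherwise, the conditional log-odds of $h_{i,b}=1$ are $X_i\ln\frac{1+\epsilon}{1-\epsilon}$, so its conditional probability is at most $\frac12+\epsilon|X_i|$. Given $h$, each $X_i$ is a sum of at most $W-1$ independent signs of mean $\pm\epsilon$. Hoeffding's bound on the expected maximum gives
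$$\Pr[h_{j^{(t)},b}=1]\le\frac12+\epsilon\Big(\epsilon(W-1)+\sqrt{2(W-1)\ln(2N)}\Big)\le\frac12+\frac1{20}$$
for small $c$.

*Regret.* In the null run, the bet equals $j$ with probability $1/N\le1/20$. Passing to the planted run changes probabilities by at most $1/20$. In the planted run we thus have $\Pr[h'_{j^{(t)},b}=1]\le13/20$, whereas $\Pr[h'_{j,b}=1]\ge18/20$. The seeds of round $t$ are independent of the bet. By Eq. (8), each active round contributes at least $\epsilon/4$ to the expected regret against $j$. The total is at least $\epsilon T/16$. ∎

### C. Learners without quantum memory

The pointers of Algorithms 1 and 2 stay coherent over many rounds. Some such memory is necessary.

**Theorem 6.** *Let $W=1$, and suppose that the learner carries only a classical record from one round to the next. Then its worst-case expected regret is $\Omega(\min\{T,\sqrt{ST}\})$.*

*Proof.* Use the null and planted instances from the proof of Theorem 4, with $\epsilon=\min\{1/2,\sqrt{S/(32T)}\}$. Fix a round and the record before its queries, and write $x=\vec1-2l^{(t)}$. The probability of a measurement outcome $o$ is $\|F_o(x)\|^2$, where $F_o$ is a vector-valued multilinear polynomial of degree at most $q$ [25].

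Take expectations in the null instance, and put $a_j(o)=\mathbb E[x_j\mid o]$. Write $F_o=F'_j+x_jF''_j$, where $F_j'$ and $F_j''$ do not involve $x_j$. Then
$$a_j(o)^2=\left(\frac{2\operatorname{Re}\mathbb E_x\langle F'_j,F''_j\rangle}{\mathbb E_x\|F_o\|^2}\right)^2\le\frac{4\,\mathbb E_x\|F''_j\|^2}{\mathbb E_x\|F_o\|^2}.$$
Parseval's identity and the degree bound give $\sum_ja_j(o)^2\le4q$.

Planting $j$ multiplies the probability of $o$ by $1+\epsilon a_j(o)$. We have $\mathbb Ea_j=0$ and $-\ln(1+z)\le-z+z^2$ for $z\ge-1/2$. The relative entropy from the null to the planted outcome distribution is therefore at most $\epsilon^2\mathbb Ea_j^2$. By the chain rule, the relative entropy of the full record, averaged over $j$, is at most $4\epsilon^2T/S\le1/8$. By Pinsker's inequality, each bet in the planted instance equals $j$ with probability at most $1/N+1/4\le3/4$. The expected regret is at least $\epsilon T/8$. ∎

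### D. The optimal regret

We now combine the upper and lower bounds. Let $C$ be the constant of Theorem 3.

**Corollary 1** (Regret, speedup and lifetime).

1. *Let $q\ge30$. If $W=1$, or $S\le T/\sqrt W$, or $q\ge CW\sqrt N\ln T$, then*
$$\mathcal R=\tilde\Theta\big(\sqrt T+\min\{S,\,T/\sqrt W\}\big).$$
2. *If $q\ge CW\sqrt N\ln T$ and $S\ge(2T)^{10}$, then*
$$\mathcal R=\Theta\Big(\min\Big\{T,\ \sqrt{T\log N}+T\sqrt{\log S/W}\Big\}\Big).$$
3. *If in addition $\log T=o(\log S)$, $\log S=o(W)$ and $W\log N=o(T\log S)$, then*
$$\mathcal R=(1+o(1))\,T\sqrt{\ln S/W}.$$

*Proof.* In part 1, the lower bound follows from Fact 2 and Theorem 5. The upper bound follows from Theorem 2, Theorem 3 and $\mathcal R\le T$. In parts 2 and 3, the upper bound follows from Theorem 3 and $\mathcal R\le T$.

In part 2, the right-hand side of Eq. (2) is $\Omega(\sqrt{\ln S})$. Theorem 4 thus applies with $\epsilon=\Omega(\min\{1,\sqrt{\ln S/W}\})$, and we combine it with Fact 2. In part 3, Theorem 4 applies with $\epsilon=(2-o(1))\sqrt{\ln S/W}$. ∎

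Part 3 applies, for example, when $q$, $W$ and $T$ grow as $N^{3/4}$, $\log^2N$ and $\log^3N$.

## V. Discussion and Conclusion

Quantum hedging has two separate sources of advantage. Amplitude amplification gives a speedup in $N$, and it depends on access to old losses. When $\log N\ll T=N^{o(1)}$, Theorem 4 shows that a speedup $N^{\Omega(1)}$ at regret $O(\sqrt{T\log N})$ requires $W=\Omega(T)$, however much quantum memory the learner has. Coherent accumulation gives a speedup in $T$. It requires quantum memory and no access to old losses.

All our bounds count queries. Algorithms 1 and 2 act on at least $N$ registers in every round, so they give no speedup in gate count. They are relevant when access to the data is the scarce resource.

Three questions remain open. First, our bounds need not match when $W>1$, $S>T/\sqrt W$ and $q<CW\sqrt N\ln T$ hold together. There the cost of searching within a single window also matters. Second, Theorem 2 controls only the expected regret against fixed losses. For $N\ll T$, we do not know whether its rate can be attained with high probability or against adaptive losses. Third, the Quantum Sparsitron of Ref. [1] revisits every earlier training example. Our lower bounds exclude a general single-pass replacement for its Hedge subroutine with the same speedup, but they leave room for an algorithm that uses the structure of Ising models.

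## Appendix A: Quantum subroutines

*Proof of Lemma 1.* We follow the truncated Taylor series method of Ref. [26]. Every step is controlled on $\omega$, so we may regard $\omega$ as a known vector. Put $w=2\omega/m$ if $\|\omega\|_1\le m/2$, and $w=0$ otherwise. The *amplitude* of a circuit will mean the amplitude with which its ancillas return to zero.

Prepare $\sum_j\sqrt{|w_j|}\,|j\rangle+\sqrt{1-\|w\|_1}\,|\bot\rangle$ and query $l_j$. Rotate a qubit so that its $|0\rangle$ component is $\operatorname{sgn}(w_j)l_j$, or zero on the branch $\bot$. Undo the query and the preparation. This circuit makes two queries and has amplitude $a=l\cdot w\in[-1,1]$. Running $r$ copies on separate ancillas gives amplitude $a^r$.

Next, prepare a counter with probabilities $2^{-r-1}/r!$ for $r=0,\dots,d$. These sum to less than one, and the remaining probability goes to a branch that flips a flag. Controlled on $r$, run $r$ copies and multiply by $(-i)^r$. Only the rotations need to be controlled, not the queries. Then undo the preparation of the counter. With $2d$ queries, we obtain amplitude $F/2$, where
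$$F=\sum_{r=0}^d\frac{(-ia/2)^r}{r!},\qquad|F-e^{-ia/2}|\le\gamma:=\frac{|a/2|^{d+1}}{(d+1)!}\le\frac18.$$

One round of amplitude amplification uses this circuit or its inverse three times, and gives amplitude $F(3-|F|^2)/2$. Its distance from $e^{-ia/2}$ is at most
$$\gamma+\tfrac12(1+\gamma)(2\gamma+\gamma^2)\le3\gamma\le2|a/2|^{d+1}.$$
Repeat the construction $m$ times with fresh ancillas. The amplitudes multiply and have modulus at most one, so the errors at most add. When $\|\omega\|_1\le m/2$ we have $a/2=l\cdot\omega/m$, which proves the lemma. ∎

## Appendix B: Adversary bound

*Proof of Lemma 2.* Let $h'=h[j\to y]$. The two computations start in the same state, and operations other than queries preserve their inner product. Their query operators agree outside the range of $\Pi_j$. Query $\tau$ therefore increases the squared distance by at most
$$4\|\Pi_j\psi_h^\tau\|\,\|\Pi_j\psi_{h'}^\tau\|\le2\sqrt K\,\|\Pi_j\psi_h^\tau\|^2+\frac2{\sqrt K}\|\Pi_j\psi_{h'}^\tau\|^2.$$
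Average over $h$ and sum against $\nu(y)$. In the first term, use that $\nu$ has mass at most one. In the second, use that $\nu\le K\mu$ and that $h[j\to y]$ has the law of $h$ when $y\sim\mu$. Each term is then at most $2\sqrt K\,\mathbb E_h\|\Pi_j\psi_h^\tau\|^2$. Summing over $j$ and $\tau$ and dividing by $N$ gives the claim. ∎
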